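\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks]{hyperref}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A short proof of eigenvalue bounds for multiple saddle-point matrices]{A Short Proof of the Eigenvalue Bounds for Multiple Saddle-Point Matrices with Inexact Block Diagonal Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

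\begin{abstract}
Bergamaschi, Mart\'{\i}nez and Pilotto located the eigenvalues of a symmetric block tridiagonal multiple saddle-point matrix, under a positive definite block diagonal preconditioner, by means of the zeros of a family of polynomials. We give a short proof of their result, including the four explicit endpoints, for any number of blocks. The assumptions are theirs: a positive definite leading block, semidefinite diagonal blocks of alternating sign, and subdiagonal blocks of full row rank. The proof consists of two inductions on one continued fraction and a Rayleigh quotient estimate. It uses neither interlacing nor derivatives of the zeros. We also show that, if the block sizes are free, no better enclosure can be obtained from the same spectral data.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cA x=b$ be a multiple saddle-point linear system with $N+1\ge2$ block rows and coefficient matrix
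\[
\cA=\begin{bmatrix}
A_0 & B_1^T & & \\
B_1 & -A_1 & \ddots & \\
 & \ddots & \ddots & B_N^T\\
 & & B_N & (-1)^NA_N
\end{bmatrix},
\qquad A_k\in\R^{n_k\times n_k},\quad B_k\in\R^{n_k\times n_{k-1}}.
\]
Throughout, $A_0$ is symmetric positive definite and, for $k\ge1$, $A_k$ is symmetric positive semidefinite and $B_k$ has full row rank, so that $n_k\le n_{k-1}$. The preconditioner is
\[
\cP=\blkdiag(\widehat S_0,\dots,\widehat S_N),
\]
with symmetric positive definite blocks. In practice $\widehat S_0$ approximates $A_0$, and $\widehat S_k$ approximates the Schur complement $A_k+B_k\widehat S_{k-1}^{-1}B_k^T$. No assumption is made on the quality of these approximations. Intervals that contain the spectrum of $\cP^{-1}\cA$ and exclude the origin yield convergence estimates for MINRES \cite{Greenbaum,PS}.

Systems of this form occur in PDE-constrained optimization, poroelasticity and other coupled problems; see \cite{BG26} for a survey of the case $N=2$. For exact Schur complements, Sogn and Zulehner \cite{SZ} determined the eigenvalues when $A_1,\dots,A_N$ vanish. Nonzero diagonal blocks were treated in \cite{BG23} for $N=2$, in \cite{PP} for $N=3$, and in \cite{BMPP26} for every $N$. Bounds for inexact Schur complements with $N=2$ can be found in \cite{BG23,BMPP24,BMPP26}, and arrow-shaped matrices have recently been studied in \cite{BB}.

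The inexact case for arbitrary $N$ is the subject of the paper \cite{BMP} by Bergamaschi, Mart\'{\i}nez and Pilotto. Their Theorem~1 relates the eigenvalues of $\cP^{-1}\cA$ to the zeros of polynomials that depend on $2N+1$ parameters. Their Theorem~2 and Section~5 turn this into two intervals, whose endpoints are computed from four specific parameter vectors. This second step takes most of the work. It goes through a Wronskian identity, interlacing, a count of positive and negative zeros, the implicit function theorem, and formulas for the derivatives with respect to each parameter.

Here we prove all of these eigenvalue bounds by working with the quotients of consecutive polynomials. The quotients form a continued fraction in which every parameter occurs once. For the first step we keep the block elimination of \cite{BMPP26,BMP}, and shorten its analysis from two lemmas and an induction on eigenvectors to a single induction. The main simplification is in the second step. Near the origin all the quotients are positive, so they can be compared directly at different parameter values, and none of the tools just listed is needed. We use only block Gaussian elimination, the Rayleigh quotient and the intermediate value theorem.

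Related ideas are known in interval analysis. It is classical that interval evaluation is exact when each variable occurs once \cite{Moore}. For scalar tridiagonal interval matrices, Commer\c{c}on \cite{Commercon} computed eigenvalue ranges by a Sturm algorithm. Jian \cite{Jian} and Hlad\'{\i}k \cite{Hladik} identified the matrices that attain the outermost eigenvalues, and our estimate for the two outer endpoints is the usual Perron-type argument for this fact.

Section~\ref{sec2} relates the eigenvalues to the zeros of the polynomials, and Section~\ref{sec3} finds the extremal zeros. Section~\ref{sec4} states the resulting bounds and matches them with those of \cite{BMP}. Section~\ref{sec5} gives examples in which they are attained, and Section~\ref{sec6} concludes.

\section{Eigenvalues of the preconditioned matrix and zeros of polynomials}\label{sec2}

The matrix $\cP^{-1}\cA$ is similar to the symmetric matrix $\cQ=\cP^{-1/2}\cA\cP^{-1/2}$. This is block tridiagonal, with diagonal blocks $(-1)^kE_k$ and subdiagonal blocks $R_k$, where
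\[
E_k=\widehat S_k^{-1/2}A_k\widehat S_k^{-1/2},\qquad R_k=\widehat S_k^{-1/2}B_k\widehat S_{k-1}^{-1/2}.
\]
Let $\alpha_E^{(k)},\beta_E^{(k)}$ be the smallest and largest eigenvalues of $E_k$, and let $\alpha_R^{(k)},\beta_R^{(k)}$ be those of $R_kR_k^T$. Our assumptions give
\begin{equation}\label{signs}
\alpha_E^{(0)}>0,\qquad \alpha_E^{(k)}\ge0,\quad \alpha_R^{(k)}>0\quad(1\le k\le N).
\end{equation}
We write $\Gamma$ for the box of all vectors $\bg=(\gamma_E^{(0)},\dots,\gamma_E^{(N)},\gamma_R^{(1)},\dots,\gamma_R^{(N)})$ with $\gamma_E^{(k)}\in[\alpha_E^{(k)},\beta_E^{(k)}]$ and $\gamma_R^{(k)}\in[\alpha_R^{(k)},\beta_R^{(k)}]$. The following polynomials are those of \cite{BMP}.

\begin{definition}
For $\bg\in\Gamma$, let $U_0=1$, $U_1(\lambda,\bg)=\lambda-\gamma_E^{(0)}$, and
\begin{equation}\label{U}
U_{k+1}(\lambda,\bg)=\bigl(\lambda-(-1)^k\gamma_E^{(k)}\bigr)U_k(\lambda,\bg)-\gamma_R^{(k)}U_{k-1}(\lambda,\bg),\qquad 1\le k\le N.
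\end{equation}
Set $\cZ_k=\{\lambda:\ U_k(\lambda,\bg)=0\text{ for some }\bg\in\Gamma\}$ and $\cZ=\cZ_1\cup\dots\cup\cZ_{N+1}$.
\end{definition}

Let $T_k(\bg)$ be the symmetric tridiagonal $k\times k$ matrix with diagonal entries $(-1)^i\gamma_E^{(i)}$, $0\le i<k$, and off-diagonal entries $(\gamma_R^{(i)})^{1/2}$, $1\le i<k$. Expansion along the last row gives $U_k(\lambda,\bg)=\det(\lambda I-T_k(\bg))$, so all the zeros are real.

Wherever $U_1,\dots,U_k$ do not vanish, put $y_k=(-1)^{k+1}U_{k+1}/U_k$. Dividing \eqref{U} by $(-1)^{k+1}U_k$ gives the continued fraction
\begin{equation}\label{y}
y_0=\gamma_E^{(0)}-\lambda,\qquad y_k=\gamma_E^{(k)}-(-1)^k\lambda+\frac{\gamma_R^{(k)}}{y_{k-1}}\quad(1\le k\le N).
\end{equation}
Note that $y_{k-1}$ does not depend on $\gamma_E^{(k)}$ or $\gamma_R^{(k)}$. The matrix analogue of \eqref{y} is
\begin{equation}\label{Y}
Y_0=E_0-\lambda I,\qquad Y_k=E_k-(-1)^k\lambda I+R_kY_{k-1}^{-1}R_k^T\quad(1\le k\le N).
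\end{equation}
If $Y_0,\dots,Y_{N-1}$ are invertible, block Gaussian elimination gives
\begin{equation}\label{LDL}
\cQ-\lambda I=L\,\blkdiag\bigl(Y_0,-Y_1,\dots,(-1)^NY_N\bigr)\,L^T,
\end{equation}
where $L$ is unit lower block bidiagonal with subdiagonal blocks $(-1)^{k-1}R_kY_{k-1}^{-1}$.

\begin{theorem}\label{thm1}
Every eigenvalue of $\cP^{-1}\cA$ belongs to $\cZ$.
\end{theorem}

\begin{proof}
Fix a real $\lambda\notin\cZ$. Each $y_k(\lambda,\cdot)$ is continuous and nonzero on the box $\Gamma$, so its range $J_k$ is an interval that does not contain $0$. We show by induction that all eigenvalues of $Y_k$ lie in $J_k$. Then every $Y_k$ is invertible, and so is $\cQ-\lambda I$ by \eqref{LDL}.

For $k=0$ the claim holds because $J_0=[\alpha_E^{(0)}-\lambda,\beta_E^{(0)}-\lambda]$. If it holds for $k-1$, then the eigenvalues of $Y_{k-1}^{-1}$, and hence its Rayleigh quotients, lie in the interval $\{1/t:t\in J_{k-1}\}$. The eigenvalue of $Y_k$ belonging to a unit eigenvector $v$ is therefore
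\[
v^TY_kv=v^TE_kv-(-1)^k\lambda+\frac{\|R_k^Tv\|^2}{y_{k-1}(\lambda,\bg)}\qquad\text{for some }\bg\in\Gamma.
\]
Reset $\gamma_E^{(k)}=v^TE_kv$ and $\gamma_R^{(k)}=\|R_k^Tv\|^2$. This keeps $\bg$ in $\Gamma$ and does not change $y_{k-1}$. By \eqref{y}, the eigenvalue equals $y_k(\lambda,\bg)\in J_k$.
\end{proof}

\section{Locating the extremal zeros}\label{sec3}

We use four vertices of $\Gamma$. In the table, $\alpha$ and $\beta$ indicate that a parameter takes its smallest and its largest admissible value, respectively.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccccc}
\toprule
vertex & $\gamma_E^{(k)}$, $k$ even & $\gamma_E^{(k)}$, $k$ odd & $\gamma_R^{(k)}$, $k$ even & $\gamma_R^{(k)}$, $k$ odd\\
\midrule
$\bg_-^{LB}$ & $\alpha$ & $\beta$ & $\beta$ & $\beta$\\
$\bg_-^{UB}$ & $\beta$ & $\alpha$ & $\beta$ & $\alpha$\\
$\bg_+^{LB}$ & $\alpha$ & $\beta$ & $\alpha$ & $\beta$\\
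$\bg_+^{UB}$ & $\beta$ & $\alpha$ & $\beta$ & $\beta$\\
\bottomrule
\end{tabular}
\end{center}

\begin{definition}\label{def2}
Let
\begin{itemize}
\item $\mu_-^{LB}$ be the smallest zero of $U_{N+1}(\cdot,\bg_-^{LB})$;
\item $\mu_-^{UB}$ be the largest negative zero of the polynomials $U_k(\cdot,\bg_-^{UB})$ with $k$ even, $2\le k\le N+1$;
\item $\mu_+^{LB}$ be the smallest positive zero of the polynomials $U_k(\cdot,\bg_+^{LB})$ with $k$ odd, $1\le k\le N+1$;
\item $\mu_+^{UB}$ be the largest zero of $U_{N+1}(\cdot,\bg_+^{UB})$.
\end{itemize}
\end{definition}

These numbers exist. Indeed, $U_1$ has the positive zero $\gamma_E^{(0)}$, and the monic quadratic $U_2$ has a negative zero because $U_2(0,\bg)=-\gamma_E^{(0)}\gamma_E^{(1)}-\gamma_R^{(1)}<0$. By definition, all four belong to $\cZ$.

\begin{theorem}\label{thm2}
Under \eqref{signs}, we have $\cZ\subseteq[\mu_-^{LB},\mu_-^{UB}]\cup[\mu_+^{LB},\mu_+^{UB}]$.
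\end{theorem}

\begin{proof}
\emph{Outer endpoints.} Let $\xi$ be an eigenvalue of some $T_k(\bg)$. Pad a unit eigenvector with zeros to obtain $(x_0,\dots,x_N)$, so that
\[
\xi=\sum_{i=0}^N(-1)^i\gamma_E^{(i)}x_i^2+2\sum_{i=1}^N(\gamma_R^{(i)})^{1/2}x_{i-1}x_i .
\]
Define unit vectors $p,q$ by $p_i=|x_i|$ and $q_i=(-1)^i|x_i|$. Comparing term by term, we get
\[
\mu_-^{LB}\le q^TT_{N+1}(\bg_-^{LB})\,q\le\xi\le p^TT_{N+1}(\bg_+^{UB})\,p\le\mu_+^{UB}.
\]

\emph{Inner endpoints.} We treat the two sides of the origin together. Let $(\Lambda,\bg^*)$ be either of the pairs
\[
\bigl([0,\mu_+^{LB}),\ \bg_+^{LB}\bigr),\qquad \bigl((\mu_-^{UB},0],\ \bg_-^{UB}\bigr).
\]
Call an index \emph{low} if it is even in the first case, or odd in the second, and call it \emph{high} otherwise. Thus $\bg^*$ takes the values $\alpha$ at low indices and $\beta$ at high indices. We claim that, for $0\le k\le N$ and all $(\lambda,\bg)\in\Lambda\times\Gamma$,
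\begin{equation}\label{compare}
\begin{aligned}
0&<y_k(\lambda,\bg^*)\le y_k(\lambda,\bg)&&\text{if $k$ is low},\\
0&<y_k(\lambda,\bg)\le y_k(\lambda,\bg^*)&&\text{if $k$ is high}.
\end{aligned}
\end{equation}
This implies that none of $U_1,\dots,U_{N+1}$ vanishes on $\Lambda\times\Gamma$, which is what remains to be proved.

Assume \eqref{compare} for all indices below $k$. Then $y_k$ is defined and continuous on $\Lambda\times\Gamma$. The expression \eqref{y} is nondecreasing in $\gamma_E^{(k)}$ and $\gamma_R^{(k)}$, and nonincreasing in $y_{k-1}>0$; for $k=0$ only $\gamma_E^{(0)}$ is present. Since low and high indices alternate, this gives the comparison between $y_k(\lambda,\bg)$ and $y_k(\lambda,\bg^*)$.

It remains to check positivity. If $k$ is high, or if $\lambda=0$, then $-(-1)^k\lambda=|\lambda|$, and $y_k(\lambda,\bg)>0$ follows from \eqref{y} and \eqref{signs}. If $k$ is low, then $U_{k+1}(\cdot,\bg^*)$ has no zero in $\Lambda\setminus\{0\}$, by Definition~\ref{def2}. So $y_k(\cdot,\bg^*)$ has no zero there either. Being positive at $0$, it is positive on the whole interval $\Lambda$.
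\end{proof}

\section{The resulting eigenvalue bounds}\label{sec4}

Let $\cI_k$ be the union of the convex hulls of the negative and the positive parts of $\cZ_k$. These are the intervals used in \cite{BMP}. Theorems~\ref{thm1} and~\ref{thm2} give the following statement.

\begin{corollary}\label{cor}
Let $\cA$ and $\cP$ satisfy the assumptions of Section~1. Then the spectrum of $\cP^{-1}\cA$ satisfies
\[
\sigma(\cP^{-1}\cA)\subseteq\cZ\subseteq\bigcup_{k=1}^{N+1}\cI_k\subseteq[\mu_-^{LB},\mu_-^{UB}]\cup[\mu_+^{LB},\mu_+^{UB}],
\]
and the four endpoints belong to $\cZ$.
\end{corollary}

The first two inclusions give \cite[Theorem~1]{BMP}, and Definition~\ref{def2} is the procedure of \cite[Section~5]{BMP}. To recover \cite[Theorem~2]{BMP}, let $[\xi^{(k)}_{-,LB},\xi^{(k)}_{-,UB}]$ and $[\xi^{(k)}_{+,LB},\xi^{(k)}_{+,UB}]$ be the negative and the positive parts of $\cI_k$, when these are nonempty. Each endpoint in Corollary~\ref{cor} bounds the corresponding part of $\cZ$, and is itself a zero of a polynomial of the degree prescribed in Definition~\ref{def2}. Hence
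\[
\mu_-^{LB}=\xi^{(N+1)}_{-,LB},\qquad
\mu_-^{UB}=\max_{k\text{ even}}\xi^{(k)}_{-,UB},\qquad
\mu_+^{LB}=\min_{k\text{ odd}}\xi^{(k)}_{+,LB},\qquad
\mu_+^{UB}=\xi^{(N+1)}_{+,UB},
\]
where $1\le k\le N+1$.

\begin{remark}\label{rem1}
Two details in the printed statement of \cite[Theorem~2]{BMP} need adjusting. First, the index $k$ stops at $N$ there, whereas its proof and Section~5 of that paper correctly let it reach $N+1$. Second, the last inclusion in Corollary~\ref{cor} is written there as an equality. Equality holds after taking convex hulls on each side of the origin, as just shown, but $\bigcup_k\cI_k$ itself can have gaps. Section~\ref{sec5} illustrates both points.
\end{remark}

\begin{remark}
For a double saddle-point matrix ($N=2$), the inner endpoints are
\[
\mu_-^{UB}=\tfrac12\Bigl(\beta_E^{(0)}-\alpha_E^{(1)}-\sqrt{\bigl(\beta_E^{(0)}+\alpha_E^{(1)}\bigr)^2+4\alpha_R^{(1)}}\Bigr),\qquad
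\mu_+^{LB}=\min\{\alpha_E^{(0)},\xi\},
\]
where $\xi$ is the smallest positive zero of $U_3(\cdot,\bg_+^{LB})$. This agrees with \cite[Remark~1]{BMP}.
\end{remark}

\begin{remark}
The rank assumption is not used in the proof of Theorem~\ref{thm1}. In Section~\ref{sec3} it serves only to make $U_2(0,\bg)$ negative and $\gamma_E^{(k)}+\gamma_R^{(k)}/y_{k-1}$ positive. Corollary~\ref{cor} therefore remains valid if full row rank of $B_k$ is replaced by $\alpha_E^{(k)}+\alpha_R^{(k)}>0$. In particular, $n_k>n_{k-1}$ is allowed when $A_k$ is positive definite.
\end{remark}

\section{Examples: attainment of the bounds}\label{sec5}

Suppose first that $A_1,\dots,A_N$ vanish and the Schur complements are exact. Then $E_0=I$, and $E_k=0$, $R_kR_k^T=I$ for $k\ge1$, so $\Gamma$ is a single point. From \eqref{U} we get $U_k(2\cos\theta)=\cos((k+\frac12)\theta)/\cos(\theta/2)$, and hence
\[
\cZ_k=\Bigl\{2\cos\frac{(2j-1)\pi}{2k+1}:\ 1\le j\le k\Bigr\}.
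\]
These are the values found in \cite{SZ}. For $N=1$, the set $\cI_1\cup\cI_2$ consists of the three points $1$ and $(1\pm\sqrt5)/2$, so it does not fill $[\mu_+^{LB},\mu_+^{UB}]$. For $N=2$, the endpoint $\mu_+^{LB}=2\cos(3\pi/7)$ comes from the index $k=N+1$ only. This justifies Remark~\ref{rem1}.

For general data, no point can be removed from $\cZ$.

\begin{proposition}
Let $\Gamma$ be any box satisfying \eqref{signs}, and let $\xi\in\cZ$. There are matrices $\cA$ and $\cP$, satisfying the assumptions of Section~1 and with all $n_k\le3$, whose parameter box is $\Gamma$ and for which $\xi$ is an eigenvalue of $\cP^{-1}\cA$.
\end{proposition}

\begin{proof}
Let $\xi$ be an eigenvalue of $T_m(\bg)$, with $\bg\in\Gamma$. Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ be the vertices of $\Gamma$ at which all parameters are smallest and largest, respectively. Take $\cP=I$, and obtain $\cA$ from
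\[
T_{N+1}(\boldsymbol\alpha)\oplus T_{N+1}(\boldsymbol\beta)\oplus T_m(\bg)
\]
by collecting the coordinates with index $k$ of the summands into block $k$. Then $\xi$ is an eigenvalue of $\cA$, and $\cA$ is block tridiagonal with
\[
A_k=\diag\bigl(\alpha_E^{(k)},\beta_E^{(k)},\gamma_E^{(k)}\bigr),\qquad
B_kB_k^T=\diag\bigl(\alpha_R^{(k)},\beta_R^{(k)},\gamma_R^{(k)}\bigr),
\]
where the third entries are omitted for $k\ge m$. The assumptions of Section~1 follow from \eqref{signs}, and the extremal eigenvalues are the prescribed ones.
\end{proof}

In particular, each of the four endpoints is attained. A better bound has to use information beyond $\Gamma$, such as the block sizes or the identity $E_k+R_kR_k^T=I$, which holds for exact Schur complements and is exploited in \cite{BMPP26}.

\section{Conclusions}\label{sec6}

Under the assumptions of \cite{BMP}, the eigenvalue bounds of that paper follow from two properties of the continued fraction \eqref{y}. Its range over the parameter box contains the spectrum of the corresponding block pivot, which gives Theorem~\ref{thm1}. It is monotone in each parameter as long as its denominators are positive, which gives the inner endpoints in Theorem~\ref{thm2}. The outer endpoints come from a Rayleigh quotient. When the block sizes are free, $\cZ$ is exactly the set of eigenvalues compatible with the given spectral data.

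\end{document}
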